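\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\StMax}{\mathrm{StMax}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Exc}{\mathrm{Exc}}

\title[The norm topology of efficient frontiers]{The norm topology of efficient frontiers:\\ strict maxima and isolated points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K$ be a nonempty weakly compact convex subset of a Banach space ordered by a closed convex pointed cone. If the cone is normal, the strictly maximal elements of $K$ form an absolute retract in the norm topology, weakly dense among the maximal elements. This retract is infinite dimensional unless every maximal element is strict. These statements hold for all $K$ exactly when increasing weakly convergent sequences converge in norm. Consequently, for a normal cone with a base, the strong Arrow--Barankin--Blackwell theorem holds whenever the set of maximal elements is finite dimensional. In contrast, for convex bodies in $\ell^2$ with the lattice order, the set where that theorem fails can be homeomorphic to any Polish space. It can also consist of isolated points and be norm dense among the maximal elements.
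\end{abstract}

\maketitle

\section{Introduction}

Consider a real Banach space $X$, ordered by a closed convex pointed cone $P$, and a nonempty weakly compact convex set $K\subset X$. The maximal elements of $K$ form its \emph{efficient frontier} $\Max(K,P)$. Two classical theorems describe this set when $X=\R^n$ and $P=\R^n_+$. By the Arrow--Barankin--Blackwell (ABB) theorem \cite{ABB}, the points supported by strictly positive functionals are dense in it. By a theorem of Peleg \cite{Peleg}, it is contractible.

Both have been extended in several directions. The ABB theorem holds in the norm topology when $P$ has a bounded base \cite{Petschke}. Contractibility theorems for other cones and spaces are due to Luc \cite{Luc85,Luc90} and Zheng \cite{Zheng}. Makarov and Rachkovski \cite{MR} proved that, for a cone admitting a strictly positive functional, the frontier of a compact convex set is arcwise connected; see also \cite{Ginchev}. In our setting this provides arcs for the weak topology.

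Daniilidis, De Bernardi and Miglierina \cite{DDM} showed that the norm version of the ABB theorem fails for $X=\ell^2$ and $P=\ell^2_+$. The maximal point which cannot be approximated in their example is \emph{isolated} in the frontier, so Peleg's theorem fails as well. This suggests a question that does not seem to have been asked: \emph{how disconnected can an efficient frontier be in the norm topology?} Can its isolated points be dense? Can it be totally disconnected?

In this article we answer these questions. The first has a positive answer: we construct a convex body in $\ell^2$ whose isolated maximal points are dense in the frontier, and the ABB theorem fails at each of them (Theorem~\ref{th:dense}). We also show that the sets on which the ABB theorem fails for $\ell^2_+$ are, up to homeomorphism, exactly the Polish spaces (Theorem~\ref{th:polish}).

The answer to the second question depends on the cone. Suppose that increasing weakly convergent sequences converge in norm, as happens for every normal cone and thus in every Banach lattice. Then the strictly maximal points, which come from stability theory \cite{Bed,CM}, form an absolute retract that is weakly dense in the frontier (Theorem~\ref{th:AR}). In particular they form a norm contractible set, even when the frontier is disconnected. Moreover, this set is infinite dimensional in every weak neighbourhood of a maximal point that is not strict (Theorem~\ref{th:dim}). If the cone also has a base, we obtain a norm ABB theorem for finite dimensional frontiers, in which the base need not be bounded (Corollary~\ref{cor:ABB}). For every cone without the above convergence property, some frontier is a weak arc and yet totally disconnected in norm (Proposition~\ref{prop:arc}).

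Let us indicate where the tools come from. The retraction theorem is proved by running, continuously in a parameter, the iteration behind the Bishop--Phelps lemma and the Br\'ezis--Browder principle \cite{BB}. Results of a similar flavour for support points of convex sets were obtained by De Bernardi \cite{DB}. The dimension bound follows the classical derivation of Helly-type theorems from the Knaster--Kuratowski--Mazurkiewicz lemma. The examples in $\ell^2$ are built from variants of the parabolic constraints $x_1+x_n^2\le0$ of \cite[Proposition~3.7]{DDM}.

\section{Notation and preliminaries}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and unit sphere $S_X$, and $P\subset X$ is a closed convex cone with $P\cap(-P)=\{0\}$. We write $x\preceq y$ if $y-x\in P$, and $P^*$ for the dual cone. The cone has a \emph{base} if and only if some $f\in X^*$ is strictly positive on $P\setminus\{0\}$. \emph{Topological terms refer to the norm topology unless the weak topology is mentioned.} A convex body is a closed bounded convex set with nonempty interior.

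For a nonempty closed bounded convex set $K\subset X$ we put
\begin{align*}
\Max(K,P)&=\{x\in K:\ K\cap(x+P)=\{x\}\},\\
\StMax(K,P)&=\{x\in K:\ \forall\varepsilon>0\ \exists\delta>0,\ (P+\delta B_X)\cap(K-x)\subset\varepsilon B_X\},\\
\Pos(K,P)&=\{x\in K:\ f(x)=\sup f(K)\text{ for a strictly positive }f\in X^*\}.
\end{align*}
The last two sets are contained in the first. We call
\[
\Exc(K,P)=\Max(K,P)\setminus\overline{\Pos(K,P)}
\]
the \emph{exceptional set} of the ABB theorem.

Let $\rho(v)=\operatorname{dist}(v,P)$. This function is sublinear, satisfies $\rho\le\|\cdot\|$, and vanishes exactly on $P$. Its linear minorants are the functionals $-g$ with $g\in P^*\cap B_{X^*}$, so the Hahn--Banach theorem gives
\begin{equation}\label{eq:dual}
\rho(v)=\max\{-g(v):\ g\in P^*\cap B_{X^*}\}.
\end{equation}
For $x\in K$ and $\delta>0$ set
\[
K(x,\delta)=\{y\in K:\ \rho(y-x)\le\delta\},\qquad
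\omega(x,\delta)=\sup_{y\in K(x,\delta)}\|y-x\|.
\]
Since $P+\delta B_X\subset\{\rho\le\delta\}\subset P+2\delta B_X$, we have
\begin{equation}\label{eq:strict}
x\in\StMax(K,P)\iff\lim_{\delta\to0^+}\omega(x,\delta)=0.
\end{equation}
If $\lambda\ge1$ and $y\in K(x,\lambda\delta)$, then $x+(y-x)/\lambda\in K(x,\delta)$. Hence
\begin{equation}\label{eq:doubling}
\omega(x,\lambda\delta)\le\lambda\,\omega(x,\delta)\qquad(\lambda\ge1).
\end{equation}

The next lemma collects facts that are essentially known; compare \cite{Bed,BS,DDM}. We include the short proof.

\begin{lemma}\label{lem:known}
Let $K$ be weakly compact and convex, and let $x\in\Max(K,P)$.
\begin{enumerate}[\rm(i)]
\item Every weak neighbourhood of $x$ contains $K(x,\delta)$ for some $\delta>0$.
\item If the identity of $K$ is weak-to-norm continuous at $x$, then $x$ is strictly maximal.
\item If $P$ has a base and $x$ is strictly maximal, then $x\in\overline{\Pos(K,P)}$.
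\end{enumerate}
\end{lemma}

\begin{proof}
The sets $K(x,\delta)$ are weakly compact and decrease to $\{x\}$. This gives (i), and (ii) follows by \eqref{eq:strict}.

For (iii), let $f$ be strictly positive, and let $y_n$ maximize the weakly upper semicontinuous concave function $y\mapsto f(y)-n\rho(y-x)$ on $K$. Then $n\rho(y_n-x)\le\|f\|\operatorname{diam}K$, so $y_n\to x$ by \eqref{eq:strict}. By the subdifferential sum rule, there is $g_n\in P^*$ such that $f+ng_n$ attains its maximum over $K$ at $y_n$. Thus $y_n\in\Pos(K,P)$.
\end{proof}

\begin{definition}
The cone $P$ has the \emph{Dini property} if every increasing weakly convergent sequence converges in norm. It is \emph{fully regular} if every increasing norm bounded sequence converges in norm.
\end{definition}

Recall that $P$ is \emph{normal} if, for some $C>0$, the relation $0\preceq x\preceq y$ implies $\|x\|\le C\|y\|$. Normal cones have the Dini property, and in reflexive spaces the converse is true; see \cite[Corollary~4.2 and Theorem~6.3]{Gluck}. A cone with a bounded base is fully regular, since some $f\in X^*$ dominates the norm on it. The cone of a Banach lattice is fully regular if and only if the space contains no copy of $c_0$ \cite[Theorem~4.60]{AB}. We use both properties through the following condition on the set.

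\begin{definition}
A nonempty closed bounded convex set $K$ is \emph{$P$-regular} if every sequence $(x_n)$ in $K$ with $\sum_n\rho(x_{n+1}-x_n)<\infty$ converges.
\end{definition}

\begin{lemma}\label{lem:regular}
A nonempty closed bounded convex set $K$ is $P$-regular in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $K$ is weakly compact and $P$ has the Dini property;
\item $P$ is fully regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_{n+1}-x_n=p_n+d_n$ with $p_n\in P$ and $\sum\|d_n\|<\infty$. It suffices to show that the bounded increasing sequence $y_n=x_n-\sum_{i<n}d_i$ converges. In case (ii) this is immediate. In case (i) the sequence is relatively weakly compact. Each of its weak cluster points dominates every $y_n$, hence every other weak cluster point. As $P$ is pointed, $(y_n)$ converges weakly, and therefore in norm.
\end{proof}

A metric space $Y$ is an \emph{absolute retract} if every continuous map from a closed subset of a metric space $T$ into $Y$ extends continuously to $T$. Such a space is nonempty, contractible and locally contractible. Dimension means covering dimension: $\dim Y\le m$ if every finite open cover has a finite open refinement in which no point belongs to more than $m+1$ sets. We need three classical results.
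\begin{enumerate}
\item[(D)] A continuous map from a nonempty closed subset of a metric space $T$ into a convex set $K\subset X$ extends to a continuous map $T\to K$ \cite{Dugundji}.
\item[(W)] Let $N$ be a simplicial complex, and give its polyhedron $|N|$ the Whitehead topology, for which a map on $|N|$ is continuous when it is continuous on each simplex. For every open cover of $|N|$ there is a subdivision of $N$ each of whose closed simplices lies in a member of the cover \cite[\S16]{Munkres}.
\item[(K)] Let $\Delta$ be an $m$-simplex with facets $\Delta_0,\dots,\Delta_m$. If closed sets $C_0,\dots,C_m$ cover $\Delta$ and $C_i\cap\Delta_i=\emptyset$ for all $i$, then $\bigcap_iC_i\neq\emptyset$ \cite{KKM}.
\end{enumerate}

\section{Main results}

The first two subsections contain the positive results, on the homotopy properties and the dimension of $\StMax(K,P)$. The third shows that the assumptions on the cone cannot be weakened. The last describes what can happen in $\ell^2$ outside the set of strict maxima.

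\subsection{The set $\StMax(K,P)$ is an absolute retract}

The main step is to move a continuous family of points of $K$ up to a continuous family of strict maxima, with an arbitrarily small error in the order.

\begin{proposition}[Continuous selection of strict maxima]\label{prop:selection}
Let $K$ be $P$-regular, let $T$ be a metric space, and let $\varphi:T\to K$ and $\delta:T\to(0,\infty)$ be continuous. Then there is a continuous map $h:T\to\StMax(K,P)$ such that
\[
\rho\bigl(h(t)-\varphi(t)\bigr)\le\delta(t)\qquad\text{for all }t\in T.
\]
\end{proposition}

\begin{proof}
In Steps 1--3 we prove the statement with $T$ replaced by the polyhedron $|N|$ of an arbitrary simplicial complex.

\smallskip
\emph{Step 1: construction.} Put $h_0=\varphi$ and $\delta_n=2^{-n}\delta/6$ for $n\ge0$. Suppose that $h_n:|N|\to K$ is continuous. By (W), there is a subdivision $N_n$ of $N$ such that
\begin{equation}\label{eq:fine}
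\|h_n(s)-h_n(t)\|\le\delta_n(t)\quad\text{and}\quad\delta_n(s)\le2\delta_n(t)
\end{equation}
whenever $s$ and $t$ lie in a common simplex of $N_n$. For each vertex $v$ of $N_n$ choose
\begin{equation}\label{eq:greedy}
y_{n,v}\in K\bigl(h_n(v),\delta_n(v)\bigr)\quad\text{with}\quad
\|y_{n,v}-h_n(v)\|\ge\tfrac12\,\omega\bigl(h_n(v),\delta_n(v)\bigr).
\end{equation}
Let $h_{n+1}:|N|\to K$ be affine on each simplex of $N_n$, with $h_{n+1}(v)=y_{n,v}$. This map is continuous.

Fix $t\in|N|$, lying in a $k$-dimensional simplex of $N$. For each $n$ write $t=\sum_v\lambda_vv$, where $v$ runs over the vertices of the smallest simplex of $N_n$ containing $t$. There are at most $k+1$ of them, so one, say $v_n$, has weight $\lambda_{v_n}\ge1/(k+1)$. Note that $k$ does not depend on $n$. By \eqref{eq:fine} and \eqref{eq:greedy}, each of these vertices satisfies
\[
\rho\bigl(y_{n,v}-h_n(t)\bigr)\le\delta_n(v)+\delta_n(t)\le3\delta_n(t).
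\]
Consider the intermediate point
\[
m_n=h_n(t)+\lambda_{v_n}\bigl(y_{n,v_n}-h_n(t)\bigr)\in K.
\]
Since $h_{n+1}(t)-m_n=\sum_{v\ne v_n}\lambda_v(y_{n,v}-h_n(t))$, we obtain
\[
\rho\bigl(m_n-h_n(t)\bigr)+\rho\bigl(h_{n+1}(t)-m_n\bigr)\le3\delta_n(t).
\]
By $P$-regularity, the sequence $h_0(t),m_0,h_1(t),m_1,\dots$ converges to a point $h(t)\in K$, and
\begin{equation}\label{eq:tail}
\rho\bigl(h(t)-h_n(t)\bigr)\le6\delta_n(t)\qquad(n\ge0).
\end{equation}
For $n=0$ this is the required inequality.

\smallskip
\emph{Step 2: $h(t)$ is strictly maximal.} Set $b_n=h_n(v_n)$ and $d_n=\delta_n(v_n)$. By \eqref{eq:fine}, $b_n\to h(t)$. Moreover
\[
\|y_{n,v_n}-h_n(t)\|\le(k+1)\|m_n-h_n(t)\|\to0.
\]
Hence $\|y_{n,v_n}-b_n\|\to0$, and \eqref{eq:greedy} gives $\omega(b_n,d_n)\to0$. If $y\in K(h(t),d_n)$, then by \eqref{eq:fine} and \eqref{eq:tail},
\[
\rho(y-b_n)\le d_n+6\delta_n(t)+\delta_n(t)\le15d_n.
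\]
Using \eqref{eq:doubling}, we conclude that
\[
\omega(h(t),d_n)\le15\,\omega(b_n,d_n)+\|b_n-h(t)\|\to0.
\]
Thus $h(t)\in\StMax(K,P)$.

\smallskip
\emph{Step 3: $h$ is continuous.} Given $t$ and $\varepsilon>0$, choose $\eta>0$ with $\omega(h(t),\eta)\le\varepsilon$. By \eqref{eq:tail}, for all $s$ and $n$,
\[
\rho\bigl(h(s)-h(t)\bigr)\le6\delta_n(s)+\|h_n(s)-h(t)\|.
\]
Fix $n$ such that the right-hand side is less than $\eta$ at $s=t$. By continuity it is less than $\eta$ on a neighbourhood of $t$, and there $\|h(s)-h(t)\|\le\varepsilon$.

\smallskip
\emph{Step 4: metric spaces.} Let $T$ be metric. Choose a locally finite partition of unity $(\theta_i)_{i\in I}$ and points $t_i\in T$ such that $\theta_i(t)>0$ implies $\|\varphi(t_i)-\varphi(t)\|\le\delta(t)/2$ and $\delta(t_i)\le2\delta(t)$. Let $N$ be the complex of all finite subsets of $I$, and let $\kappa(t)\in|N|$ have barycentric coordinates $\theta_i(t)$. Local finiteness makes $\kappa$ continuous.

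Define $\tilde\varphi$ and $\tilde\delta$ on $|N|$, affine on each simplex, by $\tilde\varphi(i)=\varphi(t_i)$ and $\tilde\delta(i)=\delta(t_i)/4$. Steps 1--3 provide a map $\tilde h$ for these data. Then $h=\tilde h\circ\kappa$ satisfies
\[
\rho\bigl(h(t)-\varphi(t)\bigr)\le\tilde\delta(\kappa(t))+\|\tilde\varphi(\kappa(t))-\varphi(t)\|\le\delta(t).\qedhere
\]
\end{proof}

\begin{theorem}[Retraction theorem]\label{th:AR}
Let $K$ be a nonempty closed bounded convex set. Assume either that $K$ is weakly compact and $P$ has the Dini property, or that $P$ is fully regular. Then $\StMax(K,P)$ is an absolute retract. In the first case it is also weakly dense in $\Max(K,P)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular}, $K$ is $P$-regular. Proposition~\ref{prop:selection}, with $T$ a single point, shows that every set $K(x,\delta)$ meets $\StMax(K,P)$. So the latter is nonempty, and weak density follows from Lemma~\ref{lem:known}(i).

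Let $A$ be a nonempty closed subset of a metric space $T$, and let $\varphi:A\to\StMax(K,P)$ be continuous. By (D), extend it to a continuous map $\varphi:T\to K$. Apply Proposition~\ref{prop:selection} on $T\setminus A$ with $\delta(t)=\operatorname{dist}(t,A)$, and extend the resulting map $h$ by $h=\varphi$ on $A$. For $a\in A$ and $t\in T$,
\[
\rho\bigl(h(t)-h(a)\bigr)\le\operatorname{dist}(t,A)+\|\varphi(t)-\varphi(a)\|,
\]
which tends to $0$ as $t\to a$. Since $h(a)$ is strictly maximal, $h(t)\to h(a)$. Thus $h:T\to\StMax(K,P)$ is a continuous extension.
\end{proof}

\begin{remark}
If $K$ is weakly compact and $P$ has a bounded base, all maximal points are strict \cite[Theorem~3.2]{DDM}, so the whole frontier is an absolute retract. This special case should be compared with the contractibility results of \cite{Luc90,Zheng}. Theorem~\ref{th:AR} also applies when the frontier is disconnected.
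\end{remark}

\subsection{Finite dimensional frontiers}

We now show that a single maximal point which is not strict forces the set of strict maxima to be large.

\begin{theorem}[Dimension near a non-strict maximum]\label{th:dim}
Let $P$ have the Dini property, let $K$ be weakly compact and convex, and let $\bar x\in\Max(K,P)\setminus\StMax(K,P)$. For every weak neighbourhood $W$ of $\bar x$ and every integer $k\ge1$, the set $W\cap\StMax(K,P)$ contains a compact set of dimension at least $k$.
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$. By \eqref{eq:strict}, there are $x_i\in K$ with $\rho(x_i)\to0$ and $\inf_i\|x_i\|>0$. We claim that $\liminf_i\rho(-x_i)>0$. Otherwise $\rho(x_i)+\rho(-x_i)$ would be summable along a subsequence, and the divergent sequence $0,x_{i_1},0,x_{i_2},\dots$ would contradict Lemma~\ref{lem:regular}. By \eqref{eq:dual}, after discarding finitely many terms, there are $c>0$ and $g_i\in P^*\cap B_{X^*}$ with $g_i(x_i)\ge c$.

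Let $g$ be a weak$^*$ cluster point of $(g_i)$, and put $\alpha=c/(2k)$. By Lemma~\ref{lem:known}(i), there is $\delta\in(0,\alpha)$ with
\begin{equation}\label{eq:section}
K(0,\delta)\subset W\cap\{g<\alpha\}.
\end{equation}
Let $L=\{x\in K:\rho(x)<\delta\}$. Discarding finitely many further terms, we may suppose that every $x_i$ lies in this convex set. Define
\[
U_i=\{x\in L:\ g_i(x)>\alpha\}.
\]

Any $l\le k$ of these sets have a common point. Indeed, $g_i(x_j)\ge-\delta$ by \eqref{eq:dual}, so the average $x$ of the corresponding $l$ points satisfies $g_i(x)\ge c/l-\delta>\alpha$ for each of the $l$ indices. On the other hand, some finite subfamily has empty intersection. If not, weak compactness would give $x\in K(0,\delta)$ with $g_i(x)\ge\alpha$ for all $i$. Then $g(x)\ge\alpha$, contrary to \eqref{eq:section}.

Take a minimal finite subfamily with empty intersection and relabel it as $U_0,\dots,U_m$. Then $m\ge k$, and we can choose $a_j\in\bigcap_{i\ne j}U_i$ for $j=0,\dots,m$. Fix $\eta>0$ such that
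\[
\rho(a_j)+\eta<\delta\quad\text{for all }j,\qquad g_i(a_j)-\eta>\alpha\quad\text{for all }i\neq j.
\]
Let $\Delta$ be the simplex of probability vectors $(\lambda_0,\dots,\lambda_m)$, with facets $\Delta_i=\{\lambda_i=0\}$. Proposition~\ref{prop:selection} gives a continuous map $h:\Delta\to\StMax(K,P)$ such that $\rho(h(\lambda)-\sum_j\lambda_ja_j)\le\eta$. By the choice of $\eta$ and \eqref{eq:dual},
\[
Y:=h(\Delta)\subset L\subset W\qquad\text{and}\qquad h(\Delta_i)\subset U_i.
\]
Hence the $m+1$ relatively open sets $Y\setminus h(\Delta_i)$ cover the compact set $Y$.

Suppose that $\dim Y\le m-1$. Take a finite open refinement of this cover in which no point lies in more than $m$ sets. Merging its members and then shrinking, we get closed sets $D_i\subset Y\setminus h(\Delta_i)$, $i=0,\dots,m$, which cover $Y$ and have empty intersection. The sets $h^{-1}(D_i)$ contradict (K). Therefore $\dim Y\ge m\ge k$.
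\end{proof}

Dimension does not increase on passing to a closed subspace. Together with Lemma~\ref{lem:known}(iii), this gives a new sufficient condition for strict maximality and for norm approximation.

\begin{corollary}[ABB theorem for finite dimensional frontiers]\label{cor:ABB}
Let $P$ have the Dini property, let $K$ be weakly compact and convex, and let $\bar x\in\Max(K,P)$. Suppose that $W\cap\Max(K,P)$ is finite dimensional for some weak neighbourhood $W$ of $\bar x$. Then $\bar x\in\StMax(K,P)$. If $P$ has a base, then also $\bar x\in\overline{\Pos(K,P)}$.
\end{corollary}

The isolated point of \cite{DDM} shows that a norm neighbourhood would not suffice here.

\subsection{Necessity of the assumptions on the cone}

Without the Dini property all of the preceding conclusions on strict maxima fail, and they do so for one and the same set.

\begin{proposition}[A totally disconnected frontier]\label{prop:arc}
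Suppose that $P$ does not have the Dini property. Then there is a weakly compact convex set $K$ such that $\StMax(K,P)=\emptyset$, while $\Max(K,P)$ is an arc in the weak topology and is zero-dimensional in the norm topology.
\end{proposition}

\begin{proof}
There is a decreasing weakly null sequence $(a_n)$ that is not norm null. Its terms belong to $P$. Passing to a subsequence, we may assume that $\inf\|a_n\|>0$ and, by the Bessaga--Pe{\l}czy\'nski selection principle \cite[\S1.5]{AK}, that $(a_n)$ is basic. Its coefficient functionals then have norms at most some constant $M$. By Mazur's theorem, there are convex combinations $v$ of the $a_n$ of arbitrarily small norm. Each such $v$ belongs to $P$ and dominates $a_n$ for all large $n$.

Let $(q_j)_{j\ge1}$ enumerate the rationals in $[0,1]$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $\{1\le|s|\le2\}$ and vanishes outside $\{1/2<|s|<4\}$. Arrange the functions
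\[
t\mapsto2^{-j}\chi\bigl(2^m(t-q_j)\bigr),\qquad j,m\ge1,
\]
in a sequence $(\psi_n)$ of functions on $[0,1]$. For fixed $j$ and $t$, at most three values of $m$ give a nonzero term. Hence $\sum_n\psi_n\le3$.

Put $A_n=1+\|\psi_n'\|_\infty+\|\psi_n''\|_\infty$. Choose a subsequence $(u_n)$ of $(a_n)$ and vectors $v_n$ such that
\[
0\preceq u_n\preceq v_n,\qquad\|v_n\|\le2^{-n}/A_n,
\]
and define
\[
e=\sum_nA_nv_n\in P,\qquad w(t)=\sum_n\psi_n(t)u_n.
\]
For $f\in X^*$, the tail of $\sum\psi_n(t)f(u_n)$ after $n_0$ terms is bounded by $3\sup_{n>n_0}|f(u_n)|$. So $w$ is weakly continuous. The terms with a given $j$ have a sum of norm at most $3\cdot2^{-j}\sup\|u_n\|$, and this sum is locally finite away from $q_j$. So $w$ is norm continuous at every irrational point. Finally, if $t\ne q_j$, there is $n$ with $\psi_n(t)=2^{-j}$ and $\psi_n(q_j)=0$. Therefore
\begin{equation}\label{eq:jump}
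\|w(t)-w(q_j)\|\ge2^{-j}/M\qquad(t\neq q_j).
\end{equation}

For $g\in P^*$ we have $0\le g(u_n)\le g(v_n)$. By the choice of $A_n$, the function
\[
t\mapsto g\bigl(w(t)-t^2e\bigr)=\sum_n\bigl(\psi_n(t)g(u_n)-A_nt^2g(v_n)\bigr)
\]
is concave on $[0,1]$ and Lipschitz with constant $3g(e)$.

The space $X$ is infinite dimensional, so $X\setminus\{0\}$ is connected. As $P$ is closed and pointed, there exists $b\notin P\cup(-P)$. By \eqref{eq:dual}, there are $g_1,g_2\in P^*$ with $g_1(b)>0>g_2(b)$. Replacing $b$ by a large multiple, we may assume that $|g_i(b)|>3g_i(e)$ for $i=1,2$. Set
\[
c(t)=tb-t^2e+w(t),\qquad\Gamma=c([0,1]).
\]
Then $g_1\circ c$ is strictly increasing and $g_2\circ c$ is strictly decreasing. Thus $\Gamma$ is a weak arc whose points are pairwise incomparable. Since $g\circ c$ is concave for every $g\in P^*$, the weakly closed set $\Gamma-P$ is convex.

Let $K$ be the closed convex hull of the weakly compact set $\Gamma-\{0,u_1,u_2,\dots\}$. By Krein's theorem $K$ is weakly compact, and $\Gamma\subset K\subset\Gamma-P$. Since the points of $\Gamma$ are incomparable, $\Max(K,P)=\Gamma$. None of them is strictly maximal, because $c(t)-u_n\in K$ and $\rho(-u_n)\le\|v_n\|\to0$, whereas $\inf\|u_n\|>0$.

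It remains to examine the norm topology of the separable set $\Gamma$. The parameter $t$ is a continuous function of $g_1(c(t))$, hence of $c(t)$. By \eqref{eq:jump}, each $c(q_j)$ is therefore isolated in $\Gamma$. It follows that $c((q,q'))$ is open and closed in $\Gamma$ for all rationals $0\le q<q'\le1$. If $t$ is irrational, the sets of this form containing $c(t)$ are a neighbourhood base, since $c$ is norm continuous at $t$. So $\Gamma$ is zero-dimensional.
\end{proof}

\begin{theorem}[Characterization of the Dini property]\label{th:dini}
The following assertions are equivalent, where $K$ ranges over all nonempty weakly compact convex subsets of $X$:
\begin{enumerate}[\rm(i)]
\item $P$ has the Dini property;
\item $\StMax(K,P)$ is always nonempty;
\item $\StMax(K,P)$ is always an absolute retract, weakly dense in $\Max(K,P)$;
\item $\Max(K,P)$ is totally disconnected only when it is a single point;
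\item $\Max(K,P)=\StMax(K,P)$ whenever $\Max(K,P)$ is finite dimensional.
\end{enumerate}
If $X$ is reflexive, they hold if and only if $P$ is normal.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:AR} and Corollary~\ref{cor:ABB}, (i) implies (ii), (iii) and (v). Under (iii), if the frontier has two points, then so does its weakly dense connected subset $\StMax(K,P)$. This gives (iv). If (i) fails, the set of Proposition~\ref{prop:arc} violates each of (ii)--(v). The last assertion follows from the results of \cite{Gluck} recalled in Section~2.
\end{proof}

For closed bounded convex sets, strict maxima exist when $P$ has a bounded base, and may fail to exist in $c_0$ \cite[Propositions~3.5 and~3.6]{DDM}. The exact condition is the following.

\begin{proposition}[Closed bounded convex sets]\label{prop:bounded}
Every nonempty closed bounded convex subset of $X$ has a strictly maximal point if and only if $P$ is fully regular. For a Banach lattice with its lattice cone, this means that $X$ contains no copy of $c_0$.
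\end{proposition}

\begin{proof}
Sufficiency is contained in Theorem~\ref{th:AR}. Conversely, let $(x_n)$ be bounded and increasing, and let $x$ be a strictly maximal point of its closed convex hull. Given $\varepsilon>0$, choose a convex combination $y$ of the $x_n$ with $\|x-y\|\le\varepsilon$. For large $n$ we have $y\preceq x_n$, so $\rho(x_n-x)\le\varepsilon$. Hence $\rho(x_n-x)\to0$, and $x_n\to x$ by \eqref{eq:strict}.
\end{proof}

\subsection{The exceptional set of the ABB theorem in $\ell^2$}

From now on $X=\ell^2$ and $P=\ell^2_+$, with unit vector basis $(e_n)$. This cone is normal and has a base. An index $n$ is called \emph{free} for a set $Z\subset X$ if the $n$-th coordinate vanishes on $Z$.

Let $0<s<r<1$, and let $Z$ be a nonempty closed subset of $P\cap rS_X$. To these data we associate the number $\eta=r(r-s)/4$, the closed convex set
\[
Q=\bigl\{y\in X:\ \eta\|y-z\|_\infty^2\le\langle z,z-y\rangle\ \text{ for all }z\in Z\bigr\},
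\]
and the concave function $\gamma(y)=\inf_{z\in Z}\langle z,z-y\rangle$. Note that $\gamma(0)=r^2$ and that $\gamma\ge0$ on $Q$.

\begin{lemma}\label{lem:Q}
The set $Q$ has the following properties.
\begin{enumerate}[\rm(a)]
\item $Z\subset Q$, and every point of $Z$ is maximal in $Q$.
\item If $y\in B_X$ and $\langle z,y\rangle\le rs$ for all $z\in Z$, then $y\in Q$. In particular, $sB_X\subset Q$.
\item $\gamma>0$ on $Q\setminus Z$.
\item Let $y\in Q$, let $n$ be free for $Z$, and let $a^2\le\gamma(y)$. Replacing the $n$-th coordinate of $y$ by $a$ gives a point $y'\in Q$ with $\gamma(y')=\gamma(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $z,z'\in Z$ we have $\langle z,z-z'\rangle=\frac12\|z-z'\|^2\ge\eta\|z-z'\|_\infty^2$. If $y\in Q$ and $z\preceq y$, then $\langle z,z-y\rangle\le0$, which forces $y=z$.

(b) For such $y$, we have $\eta\|y-z\|_\infty^2\le4\eta=r^2-rs\le\langle z,z-y\rangle$.

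(c) Let $y\in Q$, and suppose that $\langle z^k,z^k-y\rangle\to0$ with $z^k\in Z$. Then $\|y-z^k\|_\infty\to0$, so $z^k\to y$ weakly. Hence $\|y\|^2=\lim\langle z^k,y\rangle=r^2$. It follows that $z^k\to y$ in norm, and $y\in Z$.

(d) For $z\in Z$ we have $\langle z,z-y'\rangle=\langle z,z-y\rangle$ and $\|y'-z\|_\infty\le\max\{\|y-z\|_\infty,|a|\}$. Since $\eta<1$, the assertion follows.
\end{proof}

We shall intersect the unit ball with one such set, or with a sequence of them. Let $J=\{1\}$ or $J=\N$. For $j\in J$, let $Q_j$ and $\gamma_j$ be associated with data $s_j,r_j,Z_j$, and put
\[
K_0=B_X,\qquad K_m=B_X\cap Q_1\cap\dots\cap Q_m,\qquad K=\bigcap_{m\in J}K_m.
\]

\begin{proposition}[Prescribing the exceptional set]\label{prop:exc}
Suppose that, for every $j\in J$, we have $Z_j\subset K_{j-1}$ and infinitely many indices are free for $Z_1\cup\dots\cup Z_j$. If $J=\N$, suppose also that $r_j<s_{j+1}$ for all $j$ and that $r_j\to1$. Then $K$ is a convex body, and
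\[
\Exc(K,P)=\Max(K,P)\setminus\StMax(K,P)=\Max(K,P)\setminus S_X=\bigcup_{j\in J}Z_j.
\]
\end{proposition}

\begin{proof}
If $J=\{1\}$, set $s_2=1$. By Lemma~\ref{lem:Q}(b), $s_1B_X\subset K$ and
\begin{equation}\label{eq:local}
K_m\cap s_{m+1}B_X\subset K\qquad(m\in J).
\end{equation}
Together with Lemma~\ref{lem:Q}(a), this shows that $Z_j\subset\Max(K,P)\setminus S_X$ for all $j$.

Let $y\in K\setminus\bigcup_jZ_j$ with $\|y\|<1$, and choose $m\in J$ with $\|y\|<s_{m+1}$. By Lemma~\ref{lem:Q}(c), there is $t>0$ such that $\|y\|+t\le s_{m+1}$ and $4t^2\le\gamma_i(y)$ for all $i\le m$. Choose an index $n$, free for $Z_1\cup\dots\cup Z_m$, with $|y_n|\le t$. By Lemma~\ref{lem:Q}(d) and \eqref{eq:local}, $y+te_n\in K$, so $y$ is not maximal. This proves the last equality.

Now let $z\in Z_j$, and let $n$ be free for $Z_1\cup\dots\cup Z_j$. For $0<t<1$ and $i\le j$, concavity gives $\gamma_i((1-t)z)\ge t\gamma_i(0)\ge tr_1^2$. By Lemma~\ref{lem:Q}(d) and \eqref{eq:local}, the point
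\[
y^t=(1-t)z+r_1\sqrt t\,e_n
\]
belongs to $K$ for small $t$. If $f$ is strictly positive, then
\[
f(y^t)-f(z)=r_1\sqrt t\,f(e_n)-tf(z)>0
\]
for small $t$. So $z\notin\Pos(K,P)$, and consequently $\overline{\Pos(K,P)}\subset S_X$.

Finally, the identity of the Hilbert ball is weak-to-norm continuous at each point of $S_X$. By Lemma~\ref{lem:known},
\[
\Max(K,P)\cap S_X\subset\StMax(K,P)\subset\Max(K,P)\cap\overline{\Pos(K,P)}.
\]
The set on the right lies in $S_X$, so the three sets coincide.
\end{proof}

\begin{theorem}[Topological types of exceptional sets]\label{th:polish}
For every weakly compact convex set $K\subset\ell^2$, the space $\Exc(K,\ell^2_+)$ is Polish. Conversely, for every Polish space $Z$ there is a convex body $K\subset\ell^2$ such that $\Exc(K,\ell^2_+)$ is homeomorphic to $Z$ and is open and closed in $\Max(K,\ell^2_+)$.
\end{theorem}

\begin{proof}
Let $f$ be strictly positive. The set $K\setminus\Max(K,P)$ is the union over $k\ge1$ of the weakly compact sets
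\[
\{x\in K:\ x\preceq y\text{ and }f(y-x)\ge1/k\text{ for some }y\in K\}.
\]
So $\Max(K,P)$ is a $G_\delta$ subset of $\ell^2$, and its relatively open subset $\Exc(K,P)$ is Polish.

For the converse, take $K=B_X$ if $Z$ is empty. Otherwise, define $\sigma:\R\to\ell^2(\mathbb Z)$ by
\[
\sigma(n+t)=\cos(\pi t/2)\,e_n+\sin(\pi t/2)\,e_{n+1}\qquad(n\in\mathbb Z,\ 0\le t\le1).
\]
This map is continuous and injective, its values are nonnegative unit vectors, and $\sigma(a)\perp\sigma(b)$ when $|a-b|\ge2$. Hence it is a closed embedding. Therefore $(a_j)_{j\ge1}\mapsto(2^{-j/2}\sigma(a_j))_{j\ge1}$ is a closed embedding of $\R^\N$ into the positive part of the unit sphere of $\ell^2(\N\times\mathbb Z)$.

Every Polish space is homeomorphic to a closed subset of $\R^\N$ \cite[Theorem~4.17]{Kechris}. After scaling and relabelling the coordinates, we obtain a closed copy $Z_1$ of $Z$ in $P\cap\frac12S_X$ for which all even indices are free. Apply Proposition~\ref{prop:exc} with $J=\{1\}$, $s_1=1/4$ and $r_1=1/2$. The exceptional set is $Z_1$. It is open and closed in the frontier, since all other maximal points have norm one.
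\end{proof}

\begin{theorem}[A frontier with dense isolated points]\label{th:dense}
There is a convex body $K\subset\ell^2$ such that $\Exc(K,\ell^2_+)$ is dense in $\Max(K,\ell^2_+)$ and consists of isolated points of $\Max(K,\ell^2_+)$. In particular, $\Pos(K,\ell^2_+)$ is nowhere dense in the frontier.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:exc} with $J=\N$ and $Z_j=\{z^j\}$, where the vectors $z^j$ have finite support and are chosen recursively. Fix a sequence $(a^j)$ in $X$ all of whose tails are dense, and put $r_0=0$. Suppose that the data with indices less than $j$ have been chosen. Let $F_j$ be the set of finitely supported vectors in $K_{j-1}\cap P\cap S_X$. We claim that
\begin{equation}\label{eq:Fj}
F_j\ne\emptyset\qquad\text{and}\qquad\overline{F_j}=K_{j-1}\cap P\cap S_X.
\end{equation}

Let $y\in K_{j-1}\cap P$. Since $0$ is interior to $K_{j-1}$, shrinking $y$ slightly and then truncating it gives a finitely supported vector $y'\in P\cap\operatorname{int}K_{j-1}$, as close to $y$ as we wish. By Lemma~\ref{lem:Q}(a) and (c), $\gamma_i(y')>0$ for $i<j$. Choose $l$ so large that $(1-\|y'\|^2)/l\le\gamma_i(y')$ for these $i$. Now give the value $\sqrt{(1-\|y'\|^2)/l}$ to $l$ coordinates outside the supports of $y',z^1,\dots,z^{j-1}$. By Lemma~\ref{lem:Q}(d), the resulting vector $u$ belongs to $F_j$, and $\|u-y'\|^2=1-\|y'\|^2$. Taking $y=0$ shows that $F_j\ne\emptyset$. If $\|y\|=1$, then $u\to y$ as $y'\to y$. This proves \eqref{eq:Fj}.

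Choose $u^j\in F_j$ with
\begin{equation}\label{eq:near}
\|u^j-a^j\|\le\operatorname{dist}(a^j,F_j)+1/j.
\end{equation}
Then choose $s_j$ and $r_j$ such that $\max\{r_{j-1},1-1/j\}<s_j<r_j<1$ and
\begin{equation}\label{eq:sj}
\sqrt{1-(u^j_n)^2}\le s_j\qquad\text{for all }n\in\operatorname{supp}u^j.
\end{equation}
Put $z^j=r_ju^j$, which lies in $K_{j-1}$ by convexity. This completes the recursion.

By Proposition~\ref{prop:exc}, the resulting set $K$ is a convex body, $\Exc(K,P)=\{z^j:j\ge1\}$, and all other maximal points have norm one. The norms $\|z^j\|=r_j$ increase strictly to $1$, so every $z^j$ is isolated in the frontier.

Next we check that $\Max(K,P)\subset P$. Suppose that $y\in K$ and $y_n<0$, and let $y'\in B_X$ be obtained by replacing $y_n$ by $0$. If $n\notin\operatorname{supp}u^j$, then $y'\in Q_j$ by Lemma~\ref{lem:Q}(d). If $n\in\operatorname{supp}u^j$, then $\langle u^j,y'\rangle\le s_j$ by \eqref{eq:sj}, and $y'\in Q_j$ by Lemma~\ref{lem:Q}(b). Thus $y'\in K$, and $y$ is not maximal.

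Finally, let $y\in\Max(K,P)\cap S_X$. By \eqref{eq:Fj}, $y\in\overline{F_j}$ for every $j$, so \eqref{eq:near} yields
\[
\|z^j-y\|\le(1-r_j)+2\|a^j-y\|+1/j.
\]
The right-hand side tends to $0$ along a subsequence. Hence the points $z^j$ are dense in the frontier.
\end{proof}

\begin{remark}
The positive results also apply to the body of Theorem~\ref{th:dense}. Its frontier consists of a dense sequence of isolated points and exactly one further connected component, namely $\StMax(K,P)$. This component is an infinite dimensional absolute retract, by Theorems~\ref{th:AR} and~\ref{th:dim}. It is dense in the frontier for the weak topology and nowhere dense in it for the norm topology.
\end{remark}

\end{document}
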